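# EXACT RECOVERY IN KERNELIZED STOCHASTIC INTERPOLANTS FROM THREE TEST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized stochastic interpolants obtain the velocity and score of a generative model from linear systems. Their main guarantee says that both fields are recovered exactly when the kernel is characteristic. The existing argument follows an auxiliary flow whose velocity depends on its own law. This note gives a proof at a single time, with no flow, by substituting three functions into one integration-by-parts identity. The guarantee is false as printed: the linear system may have no solution, and for rough kernels it may have a wrong one. What is proved is therefore a necessary and sufficient condition for recovery, which covers every case in which the printed conclusion holds. For twice continuously differentiable features with mild moment bounds, the condition at each time $t<1$ is just that the system has a solution.

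## 1 INTRODUCTION

A generative model built on a stochastic interpolant needs a velocity field or a score, each of which is given by a conditional expectation. The paper *Training-Free Generative Modeling by Kernelizing Pretrained Diffusion Models*, cited below as [S], fits these fields by least squares over gradients of kernel features. Its main result, [S, Theorem 2.5], asserts that the fit is exact for characteristic kernels.

That assertion concerns one time $t$, but its proof is dynamical. It introduces a law-dependent ODE, differentiates a maximum mean discrepancy (MMD) along it, and concludes that the ODE and the interpolant have the same marginals. A second ODE handles the score. Two steps are left unproved. One is the existence of the flows, which requires inverting a compact operator at every instant. The other is the passage from equal marginals to equal velocities.

The approach here is **to apply the characteristic property to the divergence of the residual**, meaning the fitted field minus the true one. Two observations suffice. First, the linear system says that this divergence has zero kernel embedding, so it vanishes. Second, the residual is a gradient, and a divergence-free gradient is orthogonal to itself.

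The contributions are:

- A short proof of exact recovery for the velocity and the score together (Theorem 2.4). It uses no differential equation, operator inverse, Fourier analysis or density theorem.
- Two counterexamples to the printed statement (Section 3). They show that it cannot be proved literally, and that neither of the two conditions added here can be dropped. Both conditions follow from the printed conclusion, so they exclude no valid case.
- A supplement for shift-invariant kernels: regularized solutions converge to the true field even when the system has no solution (Proposition 2.5).

### 1.1 RELATED WORK

The **recovery statement**, and the idea of deriving it from injectivity of the mean embedding, are due to [S], in the framework of Albergo & Vanden-Eijnden (2023). The shortest argument I know is in Coeurdoux et al. (2026, Appendix A). It condenses the same flow proof and leaves the same two steps open.

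The closest viewpoint to the present one is the **kernelized continuity equation** of Maurais & Marzouk (2024) and Wang & Nüsken (2024, Remark 6). Wang and Nüsken obtain it by testing the continuity equation against the kernel, and they note that the resulting system need not be solvable. The proof below runs that implication backwards. The operator of the linear system also appears in kernel score matching (Sriperumbudur et al., 2017).

The **tools** are classical. They are Tweedie's formula (Efron, 2011), Gaussian integration by parts (Stein, 1981) used as in score matching (Hyvärinen, 2005), and a cutoff in the spirit of Gaffney (1954). That a gradient velocity is determined by its weighted divergence is a basic principle of optimal transport (Ambrosio et al., 2008, Chapter 8).

**Embeddings of derivatives of measures** are studied by Simon-Gabriel & Schölkopf (2018) and applied to Stein discrepancies by Barp et al. (2022). The Fourier step in Proposition 2.5 is known from that work. Saidi et al. (2026) prove a related density result for Sobolev kernels.

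## 2 EXACT RECOVERY WITH KERNELIZED STOCHASTIC INTERPOLANTS

### 2.1 FEATURE MAPS AND CHARACTERISTIC KERNELS

Let $\Phi:\mathbb R^d\to\mathcal F$ be a $C^1$ map into a real Hilbert space, with kernel $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$. For $\theta\in\mathcal F$ and $y\in\mathbb R^d$, write

$$f_\theta=\langle\Phi,\theta\rangle,\qquad \nabla\Phi\cdot y=\sum_j y_j\,\partial_j\Phi,\qquad \|\nabla\Phi\|^2=\sum_j\|\partial_j\Phi\|^2 .$$

**Definition 2.1** (Characteristic kernel). *The kernel is **characteristic** if $\nu\mapsto\int\Phi\,d\nu$ is injective on the probability measures with $\int\|\Phi\|\,d\nu<\infty$.*

Unbounded kernels are allowed. Appendix A compares the conventions used here with those of [S].

### 2.2 THE RECOVERY THEOREM

**Definition 2.2** (Stochastic interpolant). *Let $z\sim\mathsf N(0,\mathrm{Id})$ and $a\sim\mu$ be independent in $\mathbb R^d$. Let $\alpha,\beta\in C^1([0,1])$ satisfy $\dot\alpha<0<\dot\beta$, $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. Set*

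$$I_t=\alpha_tz+\beta_ta,\qquad \dot I_t=\dot\alpha_tz+\dot\beta_ta .$$

Fix $t\in[0,1]$, let $V$ be either $\dot I_t$ or $z$, and put

$$v(x)=\mathbb E[V\mid I_t=x]. \tag{1}$$

For $V=\dot I_t$, this is the velocity $b_t$. For $V=z$ and $t<1$, the score is $s_t=-v/\alpha_t$. The two linear systems of [S] are the two cases of

$$K_t\theta=\mathbb E[\nabla\Phi(I_t)\cdot V],\qquad\text{where}\quad K_t\theta:=\mathbb E[\nabla\Phi(I_t)\cdot\nabla f_\theta(I_t)]. \tag{2}$$

So that these expectations exist, $|V|$, $\|\nabla\Phi(I_t)\|^2$ and $\|\nabla\Phi(I_t)\cdot V\|$ are assumed integrable throughout.

In this notation, [S, Theorem 2.5] claims that if $k$ is characteristic and every $K_t$ is positive-definite, then (2) has a unique solution $\theta$, and $\nabla f_\theta=v$. The correct statement needs one more notion.

**Definition 2.3** (Regular coefficient). *The **residual** of $\theta\in\mathcal F$ is $r=\nabla f_\theta-v$. Call $\theta$ **regular** if its residual can be integrated by parts: for some signed measure $m$ with $\int(1+\|\Phi\|)\,d|m|<\infty$,*

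$$\mathbb E[\nabla g(I_t)\cdot r(I_t)]=\int g\,dm\qquad\text{for all }g\in C_c^1(\mathbb R^d). \tag{3}$$

Thus $m=-\operatorname{div}(\rho_t r)$, where $\rho_t$ is the law of $I_t$. Part (b) below shows that regularity is automatic under ordinary smoothness assumptions.

**Theorem 2.4.** *Let $k$ be characteristic, $t\in[0,1]$ and $V\in\{\dot I_t,z\}$.*

*(a) The identity $\nabla f_\theta(I_t)=v(I_t)$ holds almost surely if and only if $\theta$ is a regular solution of (2). For $t<1$ it then holds at every point of $\mathbb R^d$. If $K_t$ is positive-definite, (2) has at most one solution.*

*(b) Suppose that $t<1$, $\mathbb E|a|^2<\infty$, $\Phi$ is $C^2$, and $\mathbb E\|\Phi(I_t)\|^p+\mathbb E\|\Delta\Phi(I_t)\|^2<\infty$ for some $p>2$. Then every $\theta$ is regular. Hence any solutions $\eta_t$ and $\zeta_t$ of (2), for $V=\dot I_t$ and $V=z$ respectively, satisfy*

$$b_t(x)=\langle\nabla\Phi(x),\eta_t\rangle,\qquad s_t(x)=-\alpha_t^{-1}\langle\nabla\Phi(x),\zeta_t\rangle .$$

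The proof is in Appendix B. It writes the residual as a gradient, $r=\nabla u$, and makes three choices of $g$ in (3):

| Test function | Consequence |
|---|---|
| $g=1$ | $m$ has total mass zero. |
| $g=f_\xi$, for arbitrary $\xi\in\mathcal F$ | $\int\Phi\,dm=0$ by (2), so $m=0$ because $k$ is characteristic. |
| $g=u$ | $\mathbb E\lvert r(I_t)\rvert^2=\int u\,dm=0$. |

### 2.3 PRACTICAL CONSIDERATIONS

Only one time enters the proof. The feature map may therefore depend on $t$ in any way, which matters when features come from pretrained models.

Solvability of (2), on the other hand, is a real restriction. For a bounded kernel every $f_\theta$ is bounded, whereas the logarithm of a probability density on $\mathbb R^d$ is not. So no bounded kernel represents a score exactly. For shift-invariant kernels, regularization removes this obstacle.

**Proposition 2.5.** *Let $k$ be shift-invariant and characteristic, and let $\mathbb E|a|^2<\infty$. For $\varepsilon>0$ set $\theta_\varepsilon=(K_t+\varepsilon)^{-1}\mathbb E[\nabla\Phi(I_t)\cdot V]$. Then, for every $t\in[0,1]$,*

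$$\mathbb E|\nabla f_{\theta_\varepsilon}(I_t)-v(I_t)|^2\to0\qquad\text{as }\varepsilon\downarrow0 .$$

This is proved in Appendix D. Theorem 2.4 does not depend on it.

## 3 ILLUSTRATIONS

Take $d=1$, $\mu=\mathsf N(0,1)$, $\alpha_t=1-t$ and $\beta_t=t$. Then $I_t\sim\mathsf N(0,\sigma_t^2)$ with $\sigma_t^2=(1-t)^2+t^2$, and Gaussian conditioning gives

$$v(x)=\lambda_tx,\qquad \lambda_t=\frac{2t-1}{\sigma_t^2}\ \text{ if }V=\dot I_t,\qquad \lambda_t=\frac{1-t}{\sigma_t^2}\ \text{ if }V=z. \tag{4}$$

### 3.1 A SYSTEM WITH NO SOLUTION

Let $k(x,y)=e^{-(x-y)^2/2}$, which is characteristic, and let $\mathcal F$ be its reproducing kernel Hilbert space (RKHS). If $\langle\theta,K_t\theta\rangle=\mathbb E f_\theta'(I_t)^2$ vanishes, then $f_\theta$ is constant. Functions in this RKHS vanish at infinity, so $\theta=0$. All the hypotheses of [S, Theorem 2.5] therefore hold.

However, $|f_\theta'(x)|\le\|\Phi'(x)\|\,\|\theta\|=\|\theta\|$, while (4) is unbounded whenever $\lambda_t\neq0$. The printed conclusion fails for the velocity at every $t\ne\frac12$ and for the score at every $t<1$. By Theorem 2.4(b), system (2) has no solution when $t<1$ and $\lambda_t\ne0$.

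Appending the two features $x$ and $x^2$ repairs this example. The kernel stays characteristic, $K_t$ stays positive-definite, and recovery is exact at all times.

### 3.2 A SYSTEM WITH A WRONG SOLUTION

Assuming solvability alone does not rescue the printed statement.

**Proposition 3.1.** *For this interpolant there is a time-independent $C^1$ feature map with a characteristic kernel such that, for every $t\in[0,1]$ and both choices of $V$, the operator $K_t$ is positive-definite and (2) has a unique solution $\theta$. Yet $f_\theta'\ne v$ whenever $\lambda_t\ne0$.*

The construction, in Appendix C, makes all feature derivatives orthogonal to one function of unbounded variation. Probability measures cannot detect this constraint, but the regression can.

## 4 CONCLUSION

Exact recovery follows from one integration-by-parts identity at a fixed time. A characteristic kernel guarantees that every regular solution of the linear system gives the true field. It does not guarantee that a solution exists. For shift-invariant kernels, a regularized limit recovers the field in either case.

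## REFERENCES

[S] *Training-Free Generative Modeling by Kernelizing Pretrained Diffusion Models.* Manuscript.

M. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.

L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* 2nd ed., Birkhäuser, 2008.

N. Aronszajn. Theory of reproducing kernels. *Trans. AMS* 68, 1950.

A. Barp, C.-J. Simon-Gabriel, M. Girolami and L. Mackey. Targeted separation and convergence with kernel discrepancies. arXiv:2209.12835, 2022.

F. Coeurdoux, E. Lempereur, N. Cuvelle-Magar, S. Mallat and E. Vanden-Eijnden. Generative modeling via kernelized stochastic interpolants. arXiv:2602.20070, 2026.

B. Efron. Tweedie's formula and selection bias. *JASA* 106, 2011.

M. Gaffney. A special Stokes's theorem for complete Riemannian manifolds. *Ann. of Math.* 60, 1954.

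A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.

A. Maurais and Y. Marzouk. Sampling in unit time with kernel Fisher–Rao flow. *ICML*, 2024.

T. Saidi, G. Mena, L. Wasserman and F. Gunsilius. Wasserstein parallel transport for predicting the dynamics of statistical systems. arXiv:2603.23736, 2026.

C.-J. Simon-Gabriel and B. Schölkopf. Kernel distribution embeddings: universal kernels, characteristic kernels and kernel metrics on distributions. *JMLR* 19, 2018.

B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf and G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *JMLR* 11, 2010.

B. Sriperumbudur, K. Fukumizu, A. Gretton, A. Hyvärinen and R. Kumar. Density estimation in infinite dimensional exponential families. *JMLR* 18, 2017.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

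L. Wang and N. Nüsken. Measure transport with kernel mean embeddings. arXiv:2401.12967, 2024.

## A CONVENTIONS ON KERNELS AND INTERPOLANTS

**Input space.** The law $\mathsf N(0,\mathrm{Id})$ exists on a Hilbert space only in finite dimension, so the input space of [S] is $\mathbb R^d$.

**Support.** In [S] the MMD is defined for laws of full support. This gives the same characteristic kernels. Indeed, mixing two laws equally with the density proportional to $e^{-|x|^2}/(1+\|\Phi(x)\|)$ gives them full support and merely halves their difference.

**Positivity.** Positive-definite means $\langle\theta,K_t\theta\rangle>0$ for $\theta\ne0$. The stronger reading $K_t\ge c\,\mathrm{Id}$ with $c>0$ would make the printed theorem vacuous. Since $K_t$ has finite trace, it would force $\dim\mathcal F=P<\infty$. Any $P+2$ points would then have affinely dependent features, giving two distinct laws with the same embedding.

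**The endpoint.** The score formula is printed for $t\in(0,1]$, but $\alpha_1^{-1}$ is undefined. Theorem 2.4 treats $s_t$ on $[0,1)$ and $\mathbb E[z\mid I_t]$ on all of $[0,1]$.

## B PROOF OF THEOREM 2.4

The index $t$ is dropped where possible.

**The residual is a gradient.** For $t<1$, the variable $I$ has the smooth positive density

$$\rho(x)=(2\pi\alpha^2)^{-d/2}\,\mathbb E\,e^{-|x-\beta a|^2/(2\alpha^2)}.$$

Differentiating gives $\mathbb E[z\mid I=x]=-\alpha\nabla\log\rho(x)$. For $0<t<1$, the variable $\dot I$ is a linear combination of $I$ and $z$, so $b_t$ is a linear combination of $x$ and $\nabla\log\rho$. The remaining cases are explicit:

$$b_0(x)=\dot\alpha_0x+\dot\beta_0\mathbb Ea,\qquad b_1(x)=\dot\beta_1x,\qquad \mathbb E[z\mid I_1]=0.$$

So $v$ is always the gradient of a smooth function, and $r=\nabla u$ for some $u\in C^1(\mathbb R^d)$.

**Compact support can be dropped.** Identity (3) extends to every $g\in C^1\cap L^1(|m|)$ for which $\nabla g(I)\cdot r(I)$ is integrable or nonnegative. To see this, take a radially nonincreasing $\chi\in C_c^1$ with $\chi(0)=1$, and apply (3) to

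$$g_n(x)=\chi(x/n^2)\;n\tanh\big(g(x)/n\big).$$

Then $|g_n|\le|g|$ and $g_n\to g$. Also $\nabla g_n=\omega_n\nabla g+O(1/n)$ uniformly, where $\omega_n=\chi(x/n^2)\operatorname{sech}^2(g/n)$ is nonnegative and increases to $1$. Since $r(I)$ is integrable, dominated or monotone convergence gives (3) for $g$.

**Proof of (a).** Pairing (2) with $\xi\in\mathcal F$ and conditioning on $I$ shows that (2) is equivalent to

$$\mathbb E[\nabla f_\xi(I)\cdot r(I)]=0\qquad\text{for all }\xi\in\mathcal F. \tag{5}$$

The integrands are integrable by the assumptions stated after (2). If $r(I)=0$ almost surely, then (5) holds, and so does (3) with $m=0$.

Conversely, let $\theta$ be a regular solution.

1. Taking $g=1$ in (3) gives $m(\mathbb R^d)=0$. So the positive and negative parts $m_\pm$ have the same mass $M$.
2. Taking $g=f_\xi$ and using (5) gives $\int\Phi\,dm=0$. If $M>0$, then $m_+/M$ and $m_-/M$ are distinct probability measures with the same embedding. Since $k$ is characteristic, $m=0$.
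3. Now $g=u$ is allowed, because $m=0$ and $\nabla u\cdot r=|r|^2\ge0$. It gives $\mathbb E|r(I)|^2=0$.

For $t<1$, continuity of $r$ and positivity of $\rho$ give $r\equiv0$. Finally, a positive-definite $K_t$ is injective, so (2) has at most one solution.

**Proof of (b).** Write $V=cz+c'a$ with scalars $c,c'$, and let $R=\nabla f_\theta(I)-V$. Fix $g\in C_c^1$. For fixed $a$, the field $W=g(I)R$ is $C^1$ and compactly supported as a function of $z$, with

$$\operatorname{div}_zW=\alpha\,\nabla g(I)\cdot R+g(I)\big(\alpha\,\Delta f_\theta(I)-cd\big).$$

Gaussian integration by parts says $\mathbb E\operatorname{div}_zW=\mathbb E[z\cdot W]$. Since $\mathbb E[R\mid I]=r(I)$, this reads

$$\mathbb E[\nabla g(I)\cdot r(I)]=\mathbb E[g(I)\,Y],\qquad Y=\frac{z\cdot R+cd}{\alpha}-\Delta f_\theta(I).$$

This is (3) with $m(A)=\mathbb E[\mathbf 1_A(I)Y]$. Here $R$ and $\Delta f_\theta(I)$ lie in $L^2$, $\|\Phi(I)\|$ lies in $L^p$ with $p>2$, and $z$ has all moments. Hölder's inequality therefore gives

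$$\int(1+\|\Phi\|)\,d|m|\le\mathbb E\big[(1+\|\Phi(I)\|)\,|Y|\big]<\infty.\qquad\square$$

## C PROOF OF PROPOSITION 3.1

**The features.** Let $w(x)=x\sin^2(\pi/x)$ on $(0,1]$ and $w=0$ elsewhere. This function is continuous, nonnegative and of unbounded variation. Let $\mathcal G$ be the RKHS of the continuous kernel

$$\kappa(x,y)=xy+\big(1+w(x)w(y)\big)e^{-|x-y|}.$$

The RKHS of a sum of kernels is the sum of their RKHSs (Aronszajn, 1950). Here the three spaces are $\mathbb Rx$, $H^1(\mathbb R)$ and $wH^1(\mathbb R)$. So $\mathcal G$ contains $x$, all of $C_c^\infty$, and the product of $w$ with any smooth function.

Let $\mathcal F=\{h\in\mathcal G:\int hw\,dx=0\}$. This subspace is closed because $\kappa$ is bounded on $[0,1]^2$. Let $\Psi(x)$ be the orthogonal projection of $\kappa(x,\cdot)$ onto $\mathcal F$, and set $\Phi(x)=\int_0^x\Psi(y)\,dy$. Then $\Phi$ is $C^1$, and

$$\|\Phi'(x)\|^2\le x^2+2,\qquad f_h'=h\quad\text{for }h\in\mathcal F.$$

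The integrability assumptions follow. Moreover $\langle h,K_th\rangle=\mathbb E\,h(I_t)^2>0$ for $h\ne0$, since $h$ is continuous.

**The kernel is characteristic.** Let $m$ be the difference of two probability measures with the same embedding. If $g\in C_c^\infty$ and $\int g'w\,dx=0$, then $g'\in\mathcal F$ and $f_{g'}=g-g(0)$, so $\int g\,dm=0$. A linear functional that vanishes on the null space of another is a multiple of it. Hence, for some constant $C$,

$$\int g\,dm=C\int g'w\,dx\qquad\text{for all }g\in C_c^\infty.$$

If $C\ne0$, the distributional derivative of $w$ is a finite measure, which contradicts its unbounded variation. So $C=0$ and $m=0$.

**The solution.** Let $\rho_t$ be the density of $I_t$, and define

$$\theta(x)=\lambda_t\Big(x-c_t\frac{w(x)}{\rho_t(x)}\Big),\qquad c_t=\frac{\int xw\,dx}{\int w^2/\rho_t\,dx}>0 .$$

The choice of $c_t$ puts $\theta$ in $\mathcal F$. By (4), its residual is $r=-\lambda_tc_tw/\rho_t$. For every $h\in\mathcal F$,

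$$\mathbb E[h(I_t)r(I_t)]=-\lambda_tc_t\int hw\,dx=0.$$

By (5), $\theta$ solves (2), and it is the only solution because $K_t$ is injective. Its residual is nonzero whenever $\lambda_t\ne0$. $\square$

## D PROOF OF PROPOSITION 2.5

Two published facts are used. By Bochner's theorem, a continuous shift-invariant kernel has the form $k(x,y)=\int e^{i\omega\cdot(x-y)}\Lambda(d\omega)$ for a finite nonnegative measure $\Lambda$. Such a kernel is characteristic if and only if $\Lambda$ has full support (Sriperumbudur et al., 2010, Theorem 9).

Fatou's lemma applied to difference quotients of $\Phi$ gives $\int|\omega|^2\Lambda(d\omega)\le\|\nabla\Phi(0)\|^2$. So this representation of $k$ may be differentiated once in each variable.

Define the bounded operator $D:\mathcal F\to L^2(\rho_t;\mathbb R^d)$ by $D\theta=\nabla f_\theta$. Then $K_t=D^*D$, and the right side of (2) is $D^*v$. By the spectral theorem,

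$$v-D\theta_\varepsilon=\varepsilon(DD^*+\varepsilon)^{-1}v\ \longrightarrow\ q,$$

where $q$ is the orthogonal projection of $v$ onto $\ker D^*$. By Fubini's theorem,

$$0=\|D^*q\|^2=\int\big|\omega\cdot\mathbb E[q(I_t)e^{i\omega\cdot I_t}]\big|^2\,\Lambda(d\omega).$$

The integrand is continuous and $\Lambda$ has full support, so the integrand vanishes identically. Fourier inversion gives $\mathbb E[\nabla g(I_t)\cdot q(I_t)]=0$ for $g\in C_c^\infty$, and mollification extends this to $C_c^1$.

The cutoff of Appendix B, with $q$ in place of $r$ and $m=0$, now allows $g$ to be a potential of $v$. Therefore $\mathbb E|q(I_t)|^2=\mathbb E[v(I_t)\cdot q(I_t)]=0$. $\square$
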